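\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\Large A Short Proof and a Correction of the Convergence Bound\\ for Distributed Swarm Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-efficient and Byzantine-robust distributed swarm learning (CB-DSL) trains a model at edge devices by adding a particle swarm step to a gradient step. Its main guarantee, due to Fan, Wang, Huo and Tian, bounds the mean squared gradient over $T$ rounds by an initial loss gap divided by $T\Phi_E$, for an explicit constant $\Phi_E$. In this paper, we reduce the convergence proof to one displayed estimate and a telescoping sum, by averaging over the random swarm weights before the angle and norm bounds are used. We also show that the guarantee is false exactly as printed, even for a single worker with a quadratic loss, so what we prove is a corrected form. It measures the gap with the local loss and changes the three angle terms of $\Phi_E$, and it needs no sign restriction on the angles or on the net inertia weight. The same proof gives the constant $\Phi_E$ unchanged in every case where the original derivation is valid.
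\end{abstract}

\begin{IEEEkeywords}
Distributed swarm learning, particle swarm optimization, non-convex optimization, convergence analysis, counterexample.
\end{IEEEkeywords}

\section{Introduction}
When many edge devices train one model, uploading every local update is expensive. The CB-DSL algorithm of Fan, Wang, Huo and Tian \cite{fan} avoids this cost through an idea from particle swarm optimization (PSO) \cite{pso}. Only the best-scoring model is uploaded, and each worker is pulled toward it while following its own gradient.

The main theorem of that work, \cite[Theorem 1]{fan}, asserts that
\begin{equation}\label{eq:printed}
\E\left[\frac1T\sum_{t=1}^{T}\|\nabla F_i(\bw_{i,t})\|^2\right]\le \frac{F(\bw_{i,0})-F(\bw^*)}{T\Phi_E},\quad\forall i.
\end{equation}
Here $\bw_{i,t}$ and $F_i$ are the model and the loss of worker $i$, and $F$ is the population loss, with minimizer $\bw^*$. The constant $\Phi_E$ is recalled in Section IV.

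The proof in \cite[(30)--(42)]{fan} works with a fixed realization of the random weights. It estimates three inner products and three norms, assembles a random coefficient by successive substitutions, and averages at the end. This order causes a difficulty. One inner product is multiplied by a weight whose sign is random, so neither its upper nor its lower bound serves for all realizations.

We reverse the order, with the following results.
\begin{itemize}
\item We write the update as a sum of four weighted directions and average over the weights first. The expected progress in a round is then bounded by four terms of the same form, and no random coefficient or case distinction is needed (Theorem~\ref{thm:main}).
\item We recover $\Phi_E$ whenever the derivation in \cite{fan} is valid, and also under two explicit sets of sign conditions (Corollary~\ref{cor:printed}).
\item We show that \eqref{eq:printed} cannot be proved verbatim. Its denominator and its numerator each admit a counterexample with $\Phi_E>0$ (Proposition~\ref{prop:false}).
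\end{itemize}

Section II discusses earlier analyses, and Section III recalls the algorithm. Section IV states the convergence bound, Section V explains why the corrections are needed, and Section VI concludes. The proofs are in the appendices, of which only Appendix A is needed for Theorem~\ref{thm:main}.

\emph{Notations:} Vectors are bold, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The symbol $\E_t$ denotes expectation given the history of all workers up to the models of round $t$. All statements about \cite{fan}, including equation numbers, refer to its arXiv version.

\section{Related Work}
Summing the smoothness inequality along the iterates is the classical way to analyze a method whose mean step is correlated with the negative gradient. It underlies the pseudogradient theory of Polyak and Tsypkin \cite{pt}, the non-convex bounds in \cite[Section 4]{bcn}, and the analyses of biased stochastic gradients in \cite{as,zoo}. Both \cite{fan} and the present proof follow this scheme, and we claim no novelty for it. None of these results is invoked below.

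The closest work is \cite{fan} itself. From it we take the assumptions, the decomposition of the velocity, and the four-term Cauchy--Schwarz estimate that produces the factor $2L$. Our part is the shorter route through these ingredients, the corrected constant, and the counterexamples. The first counterexample uses the familiar oscillation of Polyak's heavy-ball method on a quadratic \cite{polyak}.

Among later works, Yao \emph{et al.} \cite{mdsl} sketch a bound of the form \eqref{eq:printed} for a multi-worker variant, along the route of \cite{fan}. A decentralized variant is analyzed in \cite{cddsl} under different assumptions, with convergence to a neighborhood of a stationary point. We know of no earlier correction or shorter proof of \eqref{eq:printed}.

\section{Distributed Swarm Learning}
Fix a worker $i$ and drop its index from all vectors. Let $F_i:\mathbb{R}^D\to\mathbb{R}$ be its training loss, including any shared training data, and put $\bg_t=\nabla F_i(\bw_t)$. As in the analysis of \cite{fan}, this gradient is exact. From given $\bw_0$ and $\bv_0$, CB-DSL iterates
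\begin{align}
\bv_{t+1}&=c_0\bv_t+c_1(\bw_t^p-\bw_t)+c_2(\bw_t^g-\bw_t)-\alpha\bg_t,\label{eq:update}\\
\bw_{t+1}&=\bw_t+\bv_{t+1}.\nonumber
\end{align}
The learning rate $\alpha>0$ and the inertia weight $c_0\ge0$ are fixed. The weights $c_1\sim\mathcal{U}(0,\delta_{c_1})$ and $c_2\sim\mathcal{U}(0,\delta_{c_2})$ are drawn in each round, independently of each other and of the past. The vectors $\bw_t^p$ and $\bw_t^g$ are the best models found so far by the worker and by the swarm, ranked by a shared scoring loss. Our proof needs only that they are determined by the history.

Set $\bw_{-1}=\bw_0-\bv_0$. As in \cite[(11)]{fan}, the update can be regrouped as
\begin{equation}\label{eq:sum}
\bv_{t+1}=\sum_{k=0}^{3}\gamma_k\bd_{k,t}.
\end{equation}
The directions, the weights and their first two moments are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c}
k&\bd_{k,t}&\gamma_k&m_k=\E[\gamma_k]&s_k=\E[\gamma_k^2]\\ \hline
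0&\bw_t-\bw_{t-1}&c_0-c_1-c_2&c_0-(\delta_{c_1}+\delta_{c_2})/2&m_0^2+(\delta_{c_1}^2+\delta_{c_2}^2)/12\\
1&\bw_t^p-\bw_{t-1}&c_1&\delta_{c_1}/2&\delta_{c_1}^2/3\\
2&\bw_t^g-\bw_{t-1}&c_2&\delta_{c_2}/2&\delta_{c_2}^2/3\\
3&-\bg_t&\alpha&\alpha&\alpha^2
\end{array}
\]

\section{Convergence Analysis}
We first recall the hypotheses of \cite[Section IV.A]{fan}, and then state the bound.

\subsection{Assumption and Definition}
\begin{assumption}\label{ass:smooth}
(Smoothness): The gradient $\nabla F_i$ is $L$-Lipschitz, and $F_i^*=\inf F_i$ is finite.
\end{assumption}

Integrating $\langle\nabla F_i(\bw+\tau\bv)-\nabla F_i(\bw),\bv\rangle\le L\tau\|\bv\|^2$ over $0\le\tau\le1$ gives the usual descent inequality
\begin{equation}\label{eq:descent}
F_i(\bw)-F_i(\bw+\bv)\ge\langle\bv,-\nabla F_i(\bw)\rangle-\frac L2\|\bv\|^2.
\end{equation}

\begin{assumption}\label{ass:angle}
(Bounded cosines and norm ratios): For $k=0,1,2$ and all $t\ge0$, almost surely,
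\[
\|\bd_{k,t}\|=u_{k,t}\|\bg_t\|,\qquad \langle\bd_{k,t},-\bg_t\rangle=q_{k,t}u_{k,t}\|\bg_t\|^2,
\]
where $(q_{k,t},u_{k,t})$ lies in a fixed rectangle $R_k=[\underline q_k,\overline q_k]\times[\underline u_k,\overline u_k]$ with $\underline u_k\ge0$.
\end{assumption}

This is \cite[(12)--(20)]{fan} with the denominators cleared. Our subscripts $1$ and $2$ correspond to the superscripts $p$ and $g$ there.

Call a constant $B$ \emph{admissible} if, almost surely,
\begin{equation}\label{eq:adm}
\sum_{k=0}^{2}m_k\langle\bd_{k,t},\bg_t\rangle\le B\|\bg_t\|^2,\quad\forall t\ge0.
\end{equation}
The $k$-th term on the left equals $-m_kq_{k,t}u_{k,t}\|\bg_t\|^2$. Hence Assumption~\ref{ass:angle} always supplies the admissible constant
\begin{equation}\label{eq:Bstar}
B_*=\sum_{k=0}^{2}\ \max_{(q,u)\in R_k}(-m_kqu),
\end{equation}
in which each maximum is attained at a corner. Finally, define
\begin{equation}\label{eq:Phi}
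\Phi(B)=\alpha-B-2L\left(s_0\overline u_0^2+s_1\overline u_1^2+s_2\overline u_2^2+\alpha^2\right).
\end{equation}
Since $s_0=c_0^2-\delta_{c_1}c_0-\delta_{c_2}c_0+\delta_{c_1}^2/3+\delta_{c_2}^2/3+\delta_{c_1}\delta_{c_2}/2$, the constant of \cite[Theorem 1]{fan} is exactly
\begin{equation}\label{eq:BE}
\Phi_E=\Phi(B_E),\qquad B_E=m_0\,\underline q_0\underline u_0+m_1\,\overline q_1\overline u_1+m_2\,\overline q_2\overline u_2.
\end{equation}

\subsection{Convergence Bound}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and \ref{ass:angle}, let $B$ be $B_*$ or any other admissible constant. If $\Phi(B)>0$, then for every $T\ge1$,
\begin{equation}\label{eq:main}
\E\left[\frac1T\sum_{t=1}^{T}\|\nabla F_i(\bw_{i,t})\|^2\right]\le\frac{F_i(\bw_{i,0})-F_i^*}{T\,\Phi(B)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The next statement identifies cases in which the printed constant can be kept.

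\begin{corollary}\label{cor:printed}
Under Assumptions~\ref{ass:smooth} and \ref{ass:angle}, suppose that $\Phi_E>0$. Then \eqref{eq:main} holds with $\Phi_E$ in place of $\Phi(B)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The inequality used to pass from (30) to (34) in \cite{fan} is true, that is, almost surely for all $t$,
\[
\sum_{k=0}^2\gamma_k\langle\bd_{k,t},\bg_t\rangle\le\left(\gamma_0\,\underline q_0\underline u_0+\gamma_1\,\overline q_1\overline u_1+\gamma_2\,\overline q_2\overline u_2\right)\|\bg_t\|^2.
\]
\item[(b)] Either $m_0=0$, or $m_0>0$ and $\underline q_0\ge0$. In addition, $\underline q_k\ge-\overline q_k$ for $k=1,2$.
\item[(c)] The cosines in Assumption~\ref{ass:angle} are instead measured against $+\bg_t$, as they are in \cite[(31)--(33)]{fan}. In addition, $m_0\le0$ and $\underline q_0,\overline q_1,\overline q_2\ge0$.
\end{enumerate}
\end{corollary}
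\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Besides the inequality in (a), the derivation in \cite{fan} identifies $F_i$ with $F$ in its (41), and treats $\Phi_E$ as positive in its (42). Under these same conditions, Corollary~\ref{cor:printed}(a) is precisely \eqref{eq:printed}. Thus nothing that the original argument establishes is lost.
\end{remark}

\begin{remark}
The experiments in \cite{fan} take $c_0=\delta_{c_1}=\delta_{c_2}=1$. The weight $\gamma_0$ then has each sign with probability $1/2$, which obstructs the estimate for a fixed realization. Its mean $m_0$ is zero, so after averaging, the inner product it multiplies disappears. This is the first alternative in (b).
\end{remark}

\section{Counterexamples to the Uncorrected Bound}
A bound of the form \eqref{eq:printed} plainly needs a positive denominator. Beyond this, Theorem~\ref{thm:main} differs from \eqref{eq:printed} in using an admissible $B$ and in using the local loss. Neither change can simply be dropped.

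\begin{proposition}\label{prop:false}
In each of the following settings, there is a run of CB-DSL that satisfies Assumptions~\ref{ass:smooth} and \ref{ass:angle} at every worker, has $\Phi_E>0$, and violates \eqref{eq:printed} for all large $T$.
\begin{enumerate}
\item[(a)] There is one worker, its training, scoring and population losses all equal $\|\bw\|^2/2$, and all bounds in Assumption~\ref{ass:angle} hold with equality.
\item[(b)] There are two workers with quadratic losses, and $B_E=B_*$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
The angles in \cite{fan} are defined against $-\bg_t$ but used against $+\bg_t$. Changing the definition is not enough to repair \eqref{eq:printed}. As Appendix C shows, example (a) also violates it with the cosine bounds $-1$ and $1$, which are valid under either convention.
\end{remark}

\section{Conclusion}
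Once the swarm weights are averaged first, the $\mathcal{O}(1/T)$ bound for CB-DSL follows from one estimate and a telescoping sum. The argument covers all signs of the cosines and of the net inertia weight, and it retains the original constant wherever the original derivation applies. The unrestricted printed statement is false. The separate model divergence estimate, \cite[Theorem 2]{fan}, is neither used nor examined here.

\appendices
\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Insert \eqref{eq:sum} into \eqref{eq:descent}, use the Cauchy--Schwarz inequality $\|\sum_{k=0}^3\mathbf{x}_k\|^2\le4\sum_{k=0}^3\|\mathbf{x}_k\|^2$, and average over the weights, which are independent of the history. This gives
\begin{equation}\label{eq:key}
\E_t[F_i(\bw_t)-F_i(\bw_{t+1})]\ \ge\ \sum_{k=0}^{3}\Big(m_k\langle\bd_{k,t},-\bg_t\rangle-2Ls_k\|\bd_{k,t}\|^2\Big)\ \ge\ \Phi(B)\|\bg_t\|^2.
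\end{equation}
In the last step, the term $k=3$ equals $(\alpha-2L\alpha^2)\|\bg_t\|^2$, and the others are bounded by \eqref{eq:adm} and $\|\bd_{k,t}\|\le\overline u_k\|\bg_t\|$.

Take expectations and sum over $t=0,\dots,T$. The left side telescopes to at most $F_i(\bw_0)-F_i^*$. Dropping the term $t=0$ on the right and dividing by $T\Phi(B)$ yields \eqref{eq:main}. All expectations are finite, because $\|\bv_{t+1}\|$ is at most a constant times $\|\bg_t\|$, so each $\bw_t$ is a bounded random vector by induction.
\end{proof}

\section{Proof of Corollary~\ref{cor:printed}}
\begin{proof}
Appendix A uses the cosines only through \eqref{eq:adm}, so in all three cases it suffices to show that $B_E$ is admissible. In case (a), apply $\E_t$ to the stated inequality.

In cases (b) and (c), let $k\in\{1,2\}$. The cosine between $\bd_{k,t}$ and $+\bg_t$ is at most $\overline q_k$, and $\overline q_k\ge0$. Since $m_k\ge0$, we get $m_k\langle\bd_{k,t},\bg_t\rangle\le m_k\overline q_k\overline u_k\|\bg_t\|^2$.

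For $k=0$, case (b) gives $m_0\langle\bd_{0,t},\bg_t\rangle\le0\le m_0\underline q_0\underline u_0\|\bg_t\|^2$. Case (c) gives $\langle\bd_{0,t},\bg_t\rangle\ge\underline q_0\underline u_0\|\bg_t\|^2$, which we multiply by $m_0\le0$. Adding the three terms proves \eqref{eq:adm} with $B=B_E$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}
\begin{proof}
(a) Identify $\mathbb{R}^2$ with $\mathbb{C}$. We have $L=1$ and $\bg_t=\bw_t$. Choose
\[
\alpha=\frac1{48},\qquad c_0=\rho=0.999,\qquad \delta_{c_1}=\delta_{c_2}=\frac\rho2.
\]
The polynomial $P(x)=x^2-(1+\rho-\alpha)x+\rho$ has non-real roots $z$ and $\bar z$, because $(1+\rho-\alpha)^2<1.98^2<4\rho$. They satisfy
\[
|z|^2=\rho,\qquad 2\operatorname{Re}z=1+\rho-\alpha,\qquad |1-z|^2=P(1)=\alpha.
\]

Start from $\bw_0=1$ and $\bv_0=1-z^{-1}$. Then $\bw_t=z^t$ for all $t\ge-1$. Indeed, if this holds up to round $t\ge0$, the scores have decreased strictly, so $\bw_t^p=\bw_t^g=\bw_t$. The random terms in \eqref{eq:update} vanish, and $\bw_{t+1}=(1+\rho-\alpha)z^t-\rho z^{t-1}=z^{t+1}$.

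It follows that $\bd_{k,t}=(1-z^{-1})\bg_t$ for $k=0,1,2$. These three directions share a constant norm ratio $u$ and a constant cosine $q$, with
\[
u^2=\frac\alpha\rho,\qquad qu=-\operatorname{Re}(1-z^{-1})=\frac{1-\rho-\alpha}{2\rho}<0.
\]
Take $R_k=\{(q,u)\}$. The moments are $(m_0,m_1,m_2)=(\rho/2,\rho/4,\rho/4)$ and $s_0+s_1+s_2=11\rho^2/24$. Thus $B_E=\rho qu\le0$, and
\begin{equation}\label{eq:lower}
\Phi_E=\alpha-B_E-\frac{11}{12}\rho\alpha-2\alpha^2>\frac{\alpha}{12}-2\alpha^2=\frac1{1152}.
\end{equation}
The initial gap is $1/2$, so \eqref{eq:printed} would give $\sum_{t=1}^T\|\bg_t\|^2<576$ for every $T$. However, this sum tends to $\sum_{t\ge1}\rho^t=999$.

If we take $R_k=[-1,1]\times\{u\}$ instead, then $B_E=(-m_0+m_1+m_2)u=0$. So \eqref{eq:lower} and the contradiction persist.

(b) On $\mathbb{R}$, let $F_1(w)=w^2/2$ and $F_2(w)=w^2/4$. Let their mean $F(w)=3w^2/8$ be both the population loss and the scoring loss. Take $L=1$, $\alpha=0.01$, and $c_0=\delta_{c_1}=\delta_{c_2}=0$, the weights considered in \cite[Remark 1]{fan}. Choose the initial data so that $w_{1,t}=0.99^t$ and $w_{2,t}=0.995^t$ for $t\ge-1$.

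Each worker's best model is its current one, and $w_t^g=w_{1,t}$. At worker $i$, the directions $k=0,1,2$ therefore lie in the interval $(-w_{i,t-1},0)$. Hence Assumption~\ref{ass:angle} holds at both workers with $R_k=\{1\}\times[0,3]$.

Here $B_E=B_*=0$ and $\Phi_E=0.0098$. For the first worker, \eqref{eq:printed} would give $\sum_{t=1}^T0.9801^t\le(3/8)/0.0098<39$ for every $T$. This sum tends to $0.9801/0.0199>49$.
\end{proof}

\end{document}
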